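\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Minimum Disparity Estimation without Smoothing in Models of Finite VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum disparity and weighted likelihood estimators are built on Pearson residuals, which involve the unknown density of the data. We show that their robustness does not require an accurate estimate of this density. Let the model be a separable family of densities of VC-subgraph dimension $d$ on any sample space, and let $n$ observations be drawn independently from an arbitrary distribution $G$. We construct a single density estimate that, with high probability, is no farther than $G$ from \emph{every} member of the model, up to an additive term of order $\sqrt{d\log n/n}$. This holds with multiplicative constant one in both Hellinger distance and total variation, and related bounds hold for gross-error neighborhoods and for all bounded disparities. Hence every functional evaluated at the estimate keeps its maximum bias curve over Hellinger and total variation balls, with the radius enlarged only by that term. After a simple modification, every Fisher consistent functional agrees at the model with the maximum likelihood estimator (MLE) with high probability, provided the MLE attains this rate. For the $p$-variate normal model with $p^2\log n=o(n)$, we obtain an affine equivariant minimum Hellinger distance estimator that is fully efficient and has dimension-free bias under small contamination. The construction is not computationally efficient.
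\end{abstract}

\section{Introduction}

Minimum disparity estimators and Weighted Likelihood Estimating Equations (WLEEs) aim at robustness with no loss of efficiency. \citet{beran} achieved this with the Hellinger distance, \citet{lindsay} treated a large class of disparities, and \citet{markatou} converted their estimating equations into weights. As functionals of the true distribution, these procedures have strong robustness properties; see, for instance, \citet{donoho}. They depend on the true density, however. The usual kernel estimate of that density requires smoothness and deteriorates with the dimension \citep{tamura}.

The known remedies change the procedure. One can smooth the model as well as the data \citep{basulindsay}, or use a divergence that needs no density estimate, at some cost in efficiency \citep{bhhj,roy}. One can also form residuals from Mahalanobis distances \citep{greco}, or from a wider parametric fit (arXiv:2612.47495). Our starting point is \citet{source}, who replace densities by statistical data depths. They seek a generic method that is efficient, robust and equivariant for multivariate or functional data, needs no smoothness, and allows the dimension to diverge. Their limit theorems are proved for the half-space depth in fixed dimension.

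We pursue the same goal, but keep the classical functionals and ask something different of the density estimate. A maximum bias bound uses only the fact that $G$ is close to some member $F$ of the model. It therefore suffices to have an estimate $\hat G$ that \emph{never overstates the lack of fit}, however far it may be from $G$. Our main result is that such an estimate exists for every separable model of finite VC-subgraph dimension $d$. For i.i.d.\ data from any $G$, with probability at least $1-1/n$,
\begin{equation}\label{eq:intro}
\mathrm{dist}(\hat G,F)\le \mathrm{dist}(G,F)+C\sqrt{\frac{d\log n}{n}}
\qquad\text{for all $F$ in the model,}
\end{equation}
where $C$ is absolute and dist is either the Hellinger or the total variation distance. The model need not be compact or smooth, its likelihood may be unbounded, and $G$ need not have a density.

The constant one in front of $\mathrm{dist}(G,F)$ is the essential point. It means that whatever worst-case accuracy is attainable at radius $\varepsilon+C\sqrt{d\log n/n}$ by someone who knows $G$ is attainable at radius $\varepsilon$ from $n$ observations. The standard general methods are minimum distance estimators \citep{yatracos}, robust tests \citep{cgr} and $\rho$-estimators \citep{bbs,bb}. The last of these cover the same VC-subgraph models at the same rate, and coincide with the MLE in sufficiently regular models. The guarantees of all these methods multiply the radius by a constant larger than one.

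The closest earlier results are those of \citet{bkm} and \citet{bbekm}. They introduced the total variation form of \eqref{eq:intro} for \emph{finite} models, in order to estimate a density with the optimal approximation factor $2$. We treat models that need not be totally bounded, such as normal mixtures, and we obtain the Hellinger and gross-error bounds that minimum disparity estimation needs. The last step of our construction adapts known sequential arguments (Remark~\ref{rem:credit}). The reduction that precedes it, and the resulting theorem, are to our knowledge new.

Section~\ref{sec:wlee} recalls Pearson residuals and disparities, and Section~\ref{sec:construction} describes the estimate. Section~\ref{sec:main} states the main theorem and discusses efficiency. Section~\ref{sec:bias} deals with maximum bias, and Section~\ref{sec:examples} with two normal models. Section~\ref{sec:conclusions} concludes. The longer proofs are in Appendix~\ref{sec:proofs}.

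\section{Disparities and Weighted Likelihood}
\label{sec:wlee}

Let $X_1,\dots,X_n$ be i.i.d.\ with distribution $G$ on a measurable space. The model is $\cF=\{F_\theta:\theta\in\Theta\}$, with finite-valued densities $f_\theta$ relative to a $\sigma$-finite measure $\nu$. We identify its members with their densities. For a distribution $G$ or $Q$, the letter $g$ or $q$ denotes the density of its $\nu$-absolutely continuous part. The letters $c$ and $C$ denote positive absolute constants.

The Pearson residual is $\delta(x;\theta)=g(x)/f_\theta(x)-1$. A continuous convex function $\varphi$ on $[-1,\infty)$ with $\varphi(0)=0$ generates the disparity
\[
D_\varphi(G,F_\theta)=\int\varphi(\delta(x;\theta))\,dF_\theta(x)+\varphi'(\infty)\,G_s ,
\]
where $G_s$ is the mass of the part of $G$ singular to $F_\theta$. We call $D_\varphi$ \emph{bounded} if $\varphi'(\infty)<\infty$. The Hellinger, negative exponential and symmetric chi-square disparities are bounded. Under regularity conditions, a minimizer of $D_\varphi(G,F_\theta)$ solves a WLEE
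\[
\int w(\delta(x;\theta))\,\nabla_\theta\log f_\theta(x)\,dG(x)=0 ,
\]
with a weight function $w$ determined by $\varphi$.

We normalize the Hellinger distance by $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $h^2\le\TV\le\sqrt2\,h$. For an integrable $v\ge0$ and $t\ge0$, put
\[
\rho(Q,v)=\int\sqrt{qv}\,d\nu,\qquad \omega_t(Q,v)=\int\min(q,tv)\,d\nu .
\]
Both are concave in $Q$ and increasing in $v$. The spread of the Pearson residuals is described by
\begin{equation}\label{eq:Delta}
\Delta_t(G,F)=\int(t-1-\delta)_+\,dF=t-\omega_t(G,f)=\sup_A\{tF(A)-G(A)\}.
\end{equation}
In particular $\Delta_1=\TV$. Also, $\Delta_{1-\varepsilon}(G,F)=0$ exactly when $G$ belongs to the gross-error neighborhood
\[
\mathcal N_\varepsilon(F)=\{(1-\varepsilon)F+\varepsilon H:\ H\text{ a distribution}\}.
\]

\section{Conservative Pearson Residuals}
\label{sec:construction}

We impose two conditions on the model and none on $G$.
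\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} The sets $\{(x,y):f_\theta(x)>y\}$, $\theta\in\Theta$, form a class of Vapnik--Chervonenkis (VC) dimension at most $d$, where $d\ge1$.
\item\label{A2} $\cF$ has a countable subset $\cF_0$ that is dense in total variation.
\end{enumerate}

\begin{remark}[Scope of the assumptions]\label{rem:scope}
Condition \ref{A2} is automatic when the $\sigma$-field is countably generated. An exponential family with $d_0$ sufficient statistics satisfies \ref{A1} with $d=d_0+1$, because its log densities, up to a fixed function, lie in a vector space of that dimension. This includes Gaussian processes with known covariance whose mean lies in a $d_0$-dimensional subspace of the Cameron--Martin space. For the $p$-variate normal model, and for the $t$ model with fixed degrees of freedom, the density is a fixed monotone function of a quadratic polynomial, so $d=(p+1)(p+2)/2$ works. Normal mixtures with a fixed number of components also satisfy \ref{A1} \citep{km}.
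\end{remark}

Fix $n\ge3$ and an error probability $\alpha\in(0,1)$. Take three disjoint blocks of $m=\lfloor n/3\rfloor$ observations. Steps 1--3 use the first two blocks to replace the model by a finite list, and Step 4 fits a histogram using the third. Every choice is made by a fixed rule, for example by taking the first admissible element of $\cF_0$.

\paragraph{Step 1: a reference density.}
Let $k=1+4\log(48n^{2d}/\alpha)$. Say that $f\in\cF_0$ \emph{dominates} a set $S$ of indices from the first block if
\[
\#\{i\in S:\ f'(X_i)>n^4f(X_i)\}\le k\qquad\text{for every }f'\in\cF_0 .
\]
For each $S$ that is dominated by some member of $\cF_0$, choose one such member $f_S$. The empty set always qualifies. Let $\bar f$ be the average of these at most $2^m$ densities.

\paragraph{Step 2: representatives.}
Let $J=m+\lceil8\log_2n\rceil$ and
\[
\ell_f(x)=\#\{j\in\mathbb Z:\ |j|\le J,\ f(x)>2^j\bar f(x)\}.
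\]
Call two members of $\cF_0$ equivalent if their functions $\ell_f$ agree at all observations of the second block. Let $\cF_1$ contain one member of each class, and write $f^*$ for the representative of $f$.

\paragraph{Step 3: a finite list and a partition.}
For each $f_1\in\cF_1$, take a smallest $n^{-2}$-net in $L_1(\nu)$ of the set $\{\min(f,2f_1):f\in\cF_0\}$, with centers in that set. Let $\pi$ be the average of the densities in $\cF_1$, and let $\Pi$ be its distribution. For each center $v$, round the bounded ratio $v/\pi$ down to a multiple of $n^{-2}$, with $0/0=0$. This changes $v$ by at most $n^{-2}$ in $L_1(\nu)$. Let $\cV$ be the list of rounded functions.

The ratios $v/\pi$, $v\in\cV$, generate a finite partition of the sample space. Merge its $\Pi$-null cells into one of the other cells, and label the resulting cells $z=1,\dots,K$. A \emph{histogram} is a distribution $Q=\sum_zQ(z)\,\Pi(\cdot\mid z)$. Let $\cC_1,\dots,\cC_N$ be the nonempty sets of histograms of the form
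\begin{equation}\label{eq:sets}
\{Q:\rho(Q,v)\ge a\}\qquad\text{or}\qquad\{Q:\omega_t(Q,v)\ge a\},
\end{equation}
where $v\in\cV$, and $a\in[0,1]$ and $t\in[0,n]$ are multiples of $1/n$. These sets are closed and convex.

\paragraph{Step 4: sequential fitting.}
For a histogram $Q$ with positive cell probabilities, let $P_j$ be the member of $\cC_j$ nearest to $Q$ in Hellinger distance, and put
\[
\rho_j(Q)=\sum_z\sqrt{Q(z)P_j(z)},\qquad
e_j(z;Q)=\frac1{\rho_j(Q)}\sqrt{\frac{P_j(z)}{Q(z)}} .
\]
Let $Z_1,\dots,Z_m$ be the cells containing the observations of the third block. Start from $W_{j,0}=1$. For $i=1,\dots,m$, let $Q_i$ be the histogram maximizing
\begin{equation}\label{eq:program}
\sum_{j=1}^NW_{j,i-1}\log\rho_j^2(Q)+\frac1{mK}\sum_{z=1}^K\log Q(z),
\end{equation}
and set $W_{j,i}=W_{j,i-1}\,e_j(Z_i;Q_i)$. The estimate is
\[
\hat G=\frac1m\sum_{i=1}^mQ_i .
\]
It has a density $\hat g$, and we call $\hat g/f_\theta-1$ the \emph{conservative Pearson residuals}. Since $\hat G$ takes only countably many values, every functional of it is measurable.

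\begin{remark}[Origin of Step 4]\label{rem:credit}
The factors $e_j$ are the Le Cam--Birg\'e test statistics for convex hypotheses \citep{lecam,birge}. Choosing a forecast against which no weighted combination of tests can gain is the idea of defensive forecasting \citep{vts}. \citet{appel} use a betting scheme of this kind to bound cumulative Hellinger distances to convex sets in online decision making. Lemma~\ref{lem:convex} below is a batch version of that argument, and we prove it in full.
\end{remark}

\section{Finite Sample Bounds and Efficiency}
\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A2}, and put
\[
r_n=C_0\sqrt{\frac{d\log n+\log(1/\alpha)}{n}},
\]
where $C_0$ is a suitable absolute constant. For every distribution $G$, with probability at least $1-\alpha$, the following hold simultaneously for all $F\in\cF$.
\begin{enumerate}[label=(\roman*)]
\item $h(\hat G,F)\le h(G,F)+r_n$.
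\item $\Delta_t(\hat G,F)\le\Delta_t(G,F)+r_n$ for all $0\le t\le n$. In particular, $\TV(\hat G,F)\le\TV(G,F)+r_n$.
\item For every $\varepsilon$ such that $G\in\mathcal N_\varepsilon(F)$, there is $Q\in\mathcal N_\varepsilon(F)$ with $Q\ll\nu$ and $h(\hat G,Q)\le r_n$.
\end{enumerate}
\end{theorem}

By \eqref{eq:Delta}, part (ii) says that under each member of the model the estimated residuals are, approximately, no more spread out than the true ones. This controls all bounded disparities at once.

\begin{corollary}\label{cor:disp}
On the event of Theorem~\ref{thm:main}, for every bounded disparity and every $F\in\cF$,
\[
D_\varphi(\hat G,F)\le D_\varphi(G,F)+\int\min(t,r_n)\,\kappa(dt)+\kappa((n,\infty)),
\]
where $\kappa$ is the second derivative measure of $t\mapsto\varphi(t-1)$ on $(0,\infty)$. For fixed $\varphi$, the remainder tends to zero if $n\to\infty$ and $r_n\to0$.
\end{corollary}

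\begin{proof}
For $y\ge0$ we have $\varphi(y-1)=\varphi(-1)+\varphi'(\infty)y-\int\min(y,t)\,\kappa(dt)$. Hence $\int\min(1,t)\,\kappa(dt)<\infty$, and
\[
D_\varphi(Q,F)=\varphi(-1)+\varphi'(\infty)-\int\omega_t(Q,f)\,\kappa(dt).
\]
The difference $\omega_t(G,f)-\omega_t(\hat G,f)$ is always at most $\min(1,t)$, and it is at most $r_n$ when $t\le n$. The last claim follows by dominated convergence.
\end{proof}

Efficiency is obtained by keeping a preferred estimator whenever it is compatible with $\hat G$. Let $\tilde\theta$ be any estimator computed from the whole sample, for instance the MLE, and set
\begin{equation}\label{eq:star}
\hat G^*=\begin{cases}F_{\tilde\theta}&\text{if $\tilde\theta$ exists and }h(\hat G,F_{\tilde\theta})\le3r_n,\\ \hat G&\text{otherwise.}\end{cases}
\end{equation}

\begin{corollary}\label{cor:eff}
Under \ref{A1}--\ref{A2}, Theorem~\ref{thm:main} holds for $\hat G^*$ with $6r_n$ in place of $r_n$. Suppose also that $h(G,F_{\theta_0})\le r_n$, and let $T$ satisfy $T(F_\theta)=\theta$ for all $\theta$. Then
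\[
\Pr\big(T(\hat G^*)=\tilde\theta\big)\ge\Pr\big(h(F_{\tilde\theta},F_{\theta_0})\le r_n\big)-\alpha .
\]
\end{corollary}

\begin{proof}
We always have $h(\hat G^*,\hat G)\le3r_n$ and $\TV(\hat G^*,\hat G)\le5r_n$, which gives the first claim. If Theorem~\ref{thm:main}(i) holds and $h(F_{\tilde\theta},F_{\theta_0})\le r_n$, the triangle inequality gives $h(\hat G,F_{\tilde\theta})\le3r_n$.
\end{proof}

Take $\alpha=1/n$ in a fixed regular model, where the MLE has Hellinger error $O_p(n^{-1/2})$. At the model, every Fisher consistent minimum disparity estimator based on $\hat G^*$ then equals the MLE with probability tending to one, and so has the same limit distribution.

\begin{remark}[Sharpness]
For $G$ in the $p$-variate normal location model, part (i) gives $h(\hat G,G)\le r_n$, while the minimax rate is $\sqrt{p/n}$ for $p\le n$. So $r_n$ is optimal up to the factor $\sqrt{\log n}$.

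No reverse inequality is possible. Let $F$ be nonatomic, and let $G$ be the empirical distribution of $M\gg n^2$ draws from $F$. Then $h(G,F)=1$. Yet the unconditional law of a sample of size $n$ from $G$ is within $n^2/M$ of $F^{\otimes n}$ in total variation.
\end{remark}

\begin{remark}[Density estimation]
For $\mathrm{dist}=h$ or $\TV$, the triangle inequality gives
\[
\mathrm{dist}(\hat G,G)\le2\inf_{F\in\cF}\mathrm{dist}(G,F)+r_n .
\]
In total variation the factor $2$ is optimal in general, and estimators with values in the model cannot in general do better than $3$; see \citet{bkm}. One may also add to $\cF$ a kernel estimate $\tilde G$ computed from separate data, which raises $d$ by at most one. Then $h(\hat G,G)\le2h(\tilde G,G)+r_n$, so $\hat G$ is accurate whenever smoothing works.
\end{remark}

\section{Finite Sample Maximum Bias}
\label{sec:bias}

Let dist be $h$ or $\TV$, and let $L(a,F)$ be any loss for reporting the value $a$ when the ideal distribution is $F$. The maximum bias of a functional $T$ and the minimax bias are
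\[
B_T(\varepsilon)=\sup\{L(T(Q),F):F\in\cF,\ \mathrm{dist}(Q,F)\le\varepsilon\},\qquad
B(\varepsilon)=\inf_TB_T(\varepsilon).
\]
Both assume that the contaminated distribution is known exactly. Their finite sample counterpart $R_n(\varepsilon)$ is the infimum of those $b$ for which some estimator $\hat a$ satisfies
\[
\Pr\nolimits_G\big(L(\hat a,F)>b\big)\le\alpha\qquad\text{whenever }F\in\cF\text{ and }\mathrm{dist}(G,F)\le\varepsilon .
\]

\begin{theorem}\label{thm:bias}
Assume \ref{A1}--\ref{A2}. On the event of Theorem~\ref{thm:main}, for every functional $T$, every loss and every $F\in\cF$,
\begin{equation}\label{eq:transfer}
L(T(\hat G),F)\le B_T\big(\mathrm{dist}(G,F)+r_n\big).
\end{equation}
Hence $R_n(\varepsilon)\le B(\varepsilon+r_n)$. If, in addition, $a$ ranges over $\mathbb R^{d_0}$, the sets $\{a:L(a,F)\le b\}$ are compact and convex, and $(d_0+1)\alpha<1$, then
\[
B(\varepsilon)\le R_n(\varepsilon)\le B(\varepsilon+r_n)\qquad\text{for all }\varepsilon\ge0 .
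\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:transfer} is Theorem~\ref{thm:main} combined with the definition of $B_T$, and the upper bound on $R_n$ follows. For the lower bound, suppose that $\hat a$ attains the value $b$, and fix $Q$. Consider the sets $\{a:L(a,F)\le b\}$ for those $F$ with $\mathrm{dist}(Q,F)\le\varepsilon$. Under sampling from $Q$, any $d_0+1$ of them contain $\hat a$ with positive probability. By Helly's theorem they all have a common point, which we call $T(Q)$. Then $B_T(\varepsilon)\le b$.
\end{proof}

The estimate $\hat G$ does not depend on $T$, on the loss or on $\varepsilon$, and $T$ need not be continuous. For gross errors, Theorem~\ref{thm:main}(iii) bounds the loss of $T(\hat G)$ in the same way by the maximum bias of $T$ over the distributions within Hellinger distance $r_n$ of $\mathcal N_\varepsilon(F)$.

\section{Examples}
\label{sec:examples}

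In both examples $\alpha=1/n$, and the dimension $p$ may grow with $n$.

\subsection{Normal Location}
\label{sec:location}

Let $F_\theta=N_p(\theta,I)$, with Euclidean loss and Hellinger balls.

\begin{corollary}\label{cor:location}
Fix $\varepsilon>0$ with $\varepsilon^2<1-2^{-1/2}$. If $p\log n=o(n)$, then
\[
R_n(\varepsilon)\longrightarrow\sqrt{-2\log\{2(1-\varepsilon^2)^2-1\}} .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:bias} with $d=p+1$, it suffices to show that $B(\varepsilon)$ equals this continuous function of $\varepsilon$ for every $p$. Given $Q$, the set $\{\theta:h(Q,F_\theta)\le\varepsilon\}$ is compact. Suppose that it is nonempty, and let its smallest enclosing ball have radius $b$ and, after translation, center $0$. Then the set contains points $\theta_i$ of norm $b$ with $\sum\lambda_i\theta_i=0$ for some probability weights $\lambda_i$.

Since $\int\sqrt{f_\theta f_{\theta'}}=e^{-\|\theta-\theta'\|^2/8}$, the Cauchy--Schwarz inequality gives
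\[
(1-\varepsilon^2)^2\le\Big\|\sum_i\lambda_i\sqrt{f_{\theta_i}}\Big\|_2^2
=e^{-b^2/4}\sum_{i,j}\lambda_i\lambda_je^{\theta_i^\top\theta_j/4}
\le\frac{1+e^{-b^2/2}}2 .
\]
The last step bounds the exponential by its chord on $[-b^2/4,b^2/4]$. So reporting the center of the ball has at most the stated bias. Equality holds throughout when $\sqrt q$ is proportional to $\sqrt{f_\theta}+\sqrt{f_{-\theta}}$ and $\|\theta\|$ is the stated value. This $Q$ is at distance $\varepsilon$ from both $F_\theta$ and $F_{-\theta}$, so no functional does better.
\end{proof}

\subsection{Normal Location and Scatter}

Let $\cF$ consist of all nonsingular normal distributions on $\mathbb R^p$. We use the first half of the sample to fix coordinates, by sending its first affinely independent $(p+1)$-tuple to the vertices of the standard simplex. If there is no such tuple, we keep the original coordinates.

In these coordinates, compute $\hat G$ from the second half and apply \eqref{eq:star} with the MLE of the whole sample. Let $\hat F$ minimize $h(\hat G^*,\cdot)$ over $\cF$, or be $N_p(0,I)$ if there is no minimizer, and transform back. This minimum Hellinger distance estimator is affine equivariant on all samples whose first half does not lie in a hyperplane.

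\begin{theorem}\label{thm:normal}
There are absolute constants $c,C$ such that the following hold whenever $n\ge6$ and $s_n=p\sqrt{\log n/n}\le c$.
\begin{enumerate}[label=(\roman*)]
\item If $G\in\cF$, then $\hat F$ is the maximum likelihood fit with probability at least $1-C/\log n$.
\item For every $G$, with probability at least $1-1/n$, all $F\in\cF$ satisfy
\begin{align}
h(\hat F,F)&\le\eta+C\eta^2+Cs_n&&\text{if }\eta=h(G,F)\le c,\label{eq:n1}\\
h(\hat F,F)&\le C\varepsilon\log(1/\varepsilon)+Cs_n&&\text{if }G\in\mathcal N_\varepsilon(F),\ 0<\varepsilon\le c.\label{eq:n2}
\end{align}
\end{enumerate}
\end{theorem}

When it is small, $h(\hat F,F)$ is comparable, with absolute constants, to
\[
\|\Sigma^{-1/2}(\hat\mu-\mu)\|+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\mathrm{Frob}};
\]
see \eqref{eq:affinity}. The leading term $\eta$ in \eqref{eq:n1} cannot be improved by any estimator. Indeed, the extremal $Q$ of Section~\ref{sec:location} is at distance $\eta$ from two normal distributions that are $2\eta\sqrt{1-\eta^2/2}$ apart.

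\section{Conclusions}
\label{sec:conclusions}

In a separable model of finite VC-subgraph dimension, Pearson residuals can be estimated conservatively at a nearly parametric rate, whatever the sample space and the true distribution. This is enough to carry maximum bias bounds from functionals to finite samples, and it is compatible with full efficiency at the model. The required sample size depends on the dimension of the model and not on any smoothness of the data.

The results have three limitations. The observations are i.i.d., so outliers chosen after inspecting the clean sample are not covered. The rate carries a factor $\sqrt{\log n}$, which may be unnecessary in regular models. Finally, Step 1 examines exponentially many subsets and Step 4 involves up to $n^{Cd}$ convex sets. Finding a practical estimate with the same property remains open.

\appendix

\section{Proofs}
\label{sec:proofs}

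Write $\Lambda=d\log n+\log(1/\alpha)$. We use three standard facts.
\begin{enumerate}[label=\textbf{(F\arabic*)}]
\item\label{F1} A class of VC dimension at most $d$ has at most $(l+1)^d$ traces on $l$ points (Sauer's lemma).
\item\label{F2} Suppose that a countable class of sets has at most $M$ traces on any $2m$ points, and let $G_m$ be the empirical distribution of $m$ i.i.d.\ observations from $G$. With probability at least $1-\beta$, every set $A$ of the class satisfies
\[
G(A)\le2G_m(A)+\frac{4\log(8M/\beta)}m,\qquad
G_m(A)\le2G(A)+\frac{4\log(8M/\beta)}m .
\]
This follows from the relative deviation inequalities \citep[Theorem 5.1]{bbl}.
\item\label{F3} For any probability measure $P$, a class of $[0,1]$-valued functions of VC-subgraph dimension at most $d$ contains a $\zeta$-net in $L_1(P)$ with at most $e(d+1)(2e/\zeta)^d$ members \citep{haussler}.
\end{enumerate}

The model itself may have no finite net. The first lemma shows that the part of each density that is not negligible relative to $g$ is essentially bounded by a member of a short list. Throughout, we set $g=\infty$ on a $\nu$-null set carrying the singular part of $G$. With this convention, every probability density $f$ satisfies
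\begin{equation}\label{eq:markov}
G(f>n^2g)\le n^{-2}.
\end{equation}

\begin{lemma}[Reduction to a finite list]\label{lem:reduce}
Under \ref{A1}--\ref{A2}, we have $N\le n^{Cd}$. With probability at least $1-2\alpha/3$, for every $f\in\cF_0$, the set
\[
D_f=\{f>n^{-2}g\}\cap\{f>2f^*\}
\]
satisfies $G(D_f)\le C\Lambda/n$.
\end{lemma}

\begin{proof}
\textbf{Counting.} The values of $\ell_f$ at points $x_1,\dots,x_l$ are determined by the trace of the subgraph of $f$ on the points $(x_i,2^j\bar f(x_i))$, $|j|\le J$. By \ref{F1}, the functions $\ell_f$ have at most $(l(2J+1)+1)^d$ restrictions to $l$ points. For $l\le2m$ this is at most $n^{Cd}$. In particular $|\cF_1|\le n^{Cd}$.

For fixed $f_1$, the functions $\min\{f/(2f_1),1\}$ on $\{f_1>0\}$ have VC-subgraph dimension at most $d$. Applying \ref{F3} with $P=F_1$ and $\zeta=n^{-2}/2$ bounds the size of each net in Step 3 by $n^{Cd}$. Hence $N\le(n+1)(n^2+2)|\cV|\le n^{Cd}$.

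\medskip\noindent\textbf{The first block.} Define
\[
A_f=\{f>n^{-2}g\},\qquad A'_f=\{f>n^{-6}g\},\qquad E_f=\{f>n^2g\}.
\]
Since $g$ is a fixed function, each of these three families has VC dimension at most $d$. The sets $E_f$ and $A_f\setminus A'_{f'}$, for $f,f'\in\cF_0$, therefore have at most $2n^{2d}$ traces on $2m$ points. By \ref{F2} and \eqref{eq:markov}, the following hold with probability at least $1-\alpha/3$.
\begin{enumerate}[label=(\alph*)]
\item Each $E_f$ contains at most $k$ observations of the first block.
\item If $A_f\setminus A'_{f'}$ contains at most $k$ of these observations, then its $G$-probability is at most $3k/m$.
\end{enumerate}

Fix $f\in\cF_0$, and let $S$ be the set of indices in the first block with $X_i\in A_f$. If $i\in S$ and $f'(X_i)>n^4f(X_i)$, then $X_i\in E_{f'}$. By (a), $f$ dominates $S$, so $f_S$ is defined. Since $f_S$ also dominates $S$, all but at most $k$ indices $i\in S$ satisfy
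\[
f_S(X_i)\ge n^{-4}f(X_i)>n^{-6}g(X_i).
\]
By (b), $G(A_f\setminus A'_{f_S})\le3k/m$.

Consider a point of $A_f\cap A'_{f_S}$ at which $f\le n^2g$ and $\bar f\le n^2g$. At such a point,
\[
n^{-4}\bar f\le n^{-2}g<f\le n^2g<n^8f_S\le2^mn^8\bar f .
\]
Applying \eqref{eq:markov} to $f$ and to $\bar f$, we conclude that
\begin{equation}\label{eq:range}
G\big(A_f\setminus\{2^{-J}\bar f<f\le2^J\bar f\}\big)\le\frac{3k}m+\frac2{n^2}.
\end{equation}

\medskip\noindent\textbf{The second block.} Condition on the first block, which fixes $\bar f$. By the count above, the sets $\{\ell_f\ne\ell_{f'}\}$ have at most $n^{Cd}$ traces on $2m$ points. The set $\{\ell_f\ne\ell_{f^*}\}$ contains no observation of the second block. Hence \ref{F2} gives, with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:levels}
G(\ell_f\ne\ell_{f^*})\le C\Lambda/n\qquad\text{for all }f\in\cF_0 .
\end{equation}
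Suppose that $2^{-J}\bar f<f\le2^J\bar f$ and $\ell_f=\ell_{f^*}$ at some point. Then $f$ and $f^*$ lie in the same interval $(2^j\bar f,2^{j+1}\bar f]$ there, so $f\le2f^*$. Thus $D_f$ is contained in the union of the sets in \eqref{eq:range} and \eqref{eq:levels}.
\end{proof}

The bound in the next lemma does not depend on the number of cells. Let $G^\circ$ be the histogram with the same cell probabilities as $G$.

\begin{lemma}[Convex constraints are inherited]\label{lem:convex}
Given the first two blocks, with probability at least $1-\beta$, every $j$ with $G^\circ\in\cC_j$ satisfies
\[
\min_{P\in\cC_j}h^2(\hat G,P)\le\frac1{2m}\log\frac{N(N+1)}\beta .
\]
\end{lemma}

\begin{proof}
Regard $\rho_j(Q)=\max_{P\in\cC_j}\sum_z\sqrt{Q(z)P(z)}$ as a function on $(0,\infty)^K$. It is positive. It is concave, because the sum is jointly concave in $(Q,P)$ and $\cC_j$ is convex. The sum is strictly concave in $P$, so the maximizer $P_j$ is unique. By Danskin's theorem $\rho_j$ is differentiable, and
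\[
\frac{\partial\log\rho_j^2(Q)}{\partial Q(z)}=e_j(z;Q),\qquad\sum_zQ(z)\,e_j(z;Q)=1 .
\]

On the simplex $\rho_j\le1$, so the strictly concave function \eqref{eq:program} tends to $-\infty$ at the boundary. It therefore has a unique interior maximizer $Q_i$. At $Q_i$ its $K$ partial derivatives are equal. Averaging them with weights $Q_i(z)$ identifies their common value, and gives
\[
\sum_jW_{j,i-1}\,e_j(z;Q_i)+\frac1{mKQ_i(z)}=\sum_jW_{j,i-1}+\frac1m\qquad\text{for every }z .
\]
So $\sum_jW_{j,i}$ increases by at most $1/m$ at each step, whatever the data. Hence
\begin{equation}\label{eq:wealth}
W_{j,m}\le N+1\qquad\text{for all }j .
\end{equation}

Now suppose that $G^\circ\in\cC_j$. The function
\[
\lambda\longmapsto\sum_z\sqrt{Q(z)\{(1-\lambda)P_j(z)+\lambda G^\circ(z)\}},\qquad0\le\lambda\le1,
\]
is maximal at $0$. This forces $P_j(z)>0$ whenever $G^\circ(z)>0$, since otherwise the right derivative at $0$ would be $+\infty$. The derivative is then finite and nonpositive, which means that
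\[
\sum_{z:\,G^\circ(z)>0}G^\circ(z)\sqrt{\frac{Q(z)}{P_j(z)}}\le\rho_j(Q).
\]
Since $Q_i$ depends only on $Z_1,\dots,Z_{i-1}$, it follows that
\[
\E\big[1/e_j(Z_i;Q_i)\mid Z_1,\dots,Z_{i-1}\big]\le\rho_j^2(Q_i).
\]
Thus $W_{j,m}^{-1}\prod_i\rho_j^{-2}(Q_i)$ has expectation at most one. By Markov's inequality and a union bound, it is at most $N/\beta$ for all such $j$, with probability at least $1-\beta$. On this event, concavity and \eqref{eq:wealth} give
\[
1-\rho_j(\hat G)\le\frac1m\sum_i\{1-\rho_j(Q_i)\}
\le\frac1{2m}\sum_i\log\rho_j^{-2}(Q_i)
\le\frac1{2m}\log\frac{N(N+1)}\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Lemmas~\ref{lem:reduce} and~\ref{lem:convex}, with $\beta=\alpha/3$. Choose $\gamma=C\Lambda/n\ge1/n$ so that the error bounds of both lemmas are at most $\gamma$. We show that $r_n=12\sqrt\gamma$ works.

Fix $f\in\cF_0$ and put $v_0=\min(f,2f^*)$. Choose $v\in\cV$ with $\|v-v_0\|_1\le2n^{-2}$. For every distribution $Q$ and every $t\le n$,
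\begin{equation}\label{eq:net}
|\rho(Q,v)-\rho(Q,v_0)|\le\frac{\sqrt2}n,\qquad|\omega_t(Q,v)-\omega_t(Q,v_0)|\le\frac2n .
\end{equation}
On each cell, $v$ and the density of $G^\circ$ are multiples of $\pi$ almost everywhere. Working cell by cell, the Cauchy--Schwarz inequality and the bound $\int\min(a,b)\le\min(\int a,\int b)$ give
\begin{equation}\label{eq:coarse}
\rho(G^\circ,v)\ge\rho(G,v),\qquad\omega_t(G^\circ,v)\ge\omega_t(G,v).
\end{equation}
Finally, $f=v_0$ outside $D_f\cup\{f\le n^{-2}g\}$, and $G(D_f)\le\gamma$.

\medskip\noindent\textbf{Part (i).} Put $\eta=h(G,F)$. The triangle inequality in $L_2$ gives $\sqrt{F(D_f)}\le\sqrt\gamma+\sqrt2\,\eta$. On $\{f\le n^{-2}g\}$ we have $\sqrt{gf}\le g/n$. Therefore
\[
\rho(G,f)-\rho(G,v_0)\le\sqrt{G(D_f)F(D_f)}+\frac1n\le\gamma+\sqrt{2\gamma}\,\eta+\frac1n .
\]
By \eqref{eq:coarse}, $G^\circ$ belongs to a set of the first kind in \eqref{eq:sets} with $a\ge\rho(G,v)-1/n$. Lemma~\ref{lem:convex} provides a member $Q$ of that set with $h^2(\hat G,Q)\le\gamma$. Using $f\ge v_0$ and \eqref{eq:net},
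\[
h^2(Q,F)\le1-\rho(Q,v_0)\le1-\rho(G,v_0)+\frac4n
\le\eta^2+\sqrt{2\gamma}\,\eta+6\gamma\le\big(\eta+\sqrt{6\gamma}\big)^2 .
\]
Hence $h(\hat G,F)\le\eta+4\sqrt\gamma$. This extends from $\cF_0$ to $\cF$ by continuity.

\medskip\noindent\textbf{Part (ii).} For $t\le n$,
\[
\omega_t(G,f)-\omega_t(G,v_0)\le G(D_f)+tn^{-2}\le\gamma+\frac1n .
\]
Round $t$ down to a multiple $t'$ of $1/n$. This lowers $\omega_t(G,v_0)$ by at most $1/n$. As in part (i), there is a histogram $Q$ with $h^2(\hat G,Q)\le\gamma$ and $\omega_{t'}(Q,v)\ge\omega_{t'}(G,v)-1/n$. By \eqref{eq:net},
\[
\omega_t(Q,f)\ge\omega_{t'}(Q,v_0)\ge\omega_{t'}(G,v_0)-\frac5n\ge\omega_t(G,f)-\gamma-\frac7n .
\]
A general member of $\cF$ is within $n^{-2}$ of some member of $\cF_0$ in $L_1(\nu)$, which costs a further $2/n$. So for every $F\in\cF$ and $t\le n$ there is a histogram $Q$ with
\begin{equation}\label{eq:strong}
h^2(\hat G,Q)\le\gamma,\qquad\Delta_t(Q,F)\le\Delta_t(G,F)+10\gamma .
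\end{equation}
By \eqref{eq:Delta}, $\Delta_t(\cdot,F)$ is $1$-Lipschitz in total variation. Hence
\[
\Delta_t(\hat G,F)-\Delta_t(G,F)\le\min\big(1,\ 10\gamma+\sqrt{2\gamma}\big)\le12\sqrt\gamma .
\]

\medskip\noindent\textbf{Part (iii).} Apply \eqref{eq:strong} with $t=1-\varepsilon$. Since $\Delta_t(G,F)=0$, the number $\Delta=\Delta_t(Q,F)$ is at most $10\gamma$. If $\Delta=0$, then $Q\in\mathcal N_\varepsilon(F)$. Otherwise, $\int(q-tf)_+\,d\nu=\varepsilon+\Delta$, so
\[
q'=tf+\frac\varepsilon{\varepsilon+\Delta}\,(q-tf)_+
\]
is the density of a distribution $Q'\in\mathcal N_\varepsilon(F)$ with $\TV(Q,Q')=\Delta$. Thus $h(\hat G,Q')\le\sqrt\gamma+\sqrt{10\gamma}\le12\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Condition on the first half of the sample. The model, the Hellinger distance and the gross-error neighborhoods are invariant under the change of coordinates. So Theorem~\ref{thm:main} applies to the second half, and the argument of Corollary~\ref{cor:eff} applies to $\hat G^*$. By Remark~\ref{rem:scope}, the radius involved is of exact order $s_n$.

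Any two members of $\cF$ can be brought by an affine map to the form $N_p(0,I)$ and $\bigotimes_jN(\mu_j,\sigma_j^2)$. Their Hellinger distance $h$ then satisfies
\begin{equation}\label{eq:affinity}
-\log(1-h^2)=\sum_{j=1}^p\Big\{\frac12\log\cosh(\log\sigma_j)+\frac{\mu_j^2}{4(1+\sigma_j^2)}\Big\}.
\end{equation}
Hence $h^2$ and $\sum_j\{(\sigma_j^2-1)^2+\mu_j^2\}$ are comparable, with absolute constants, as soon as either is small.

\medskip\noindent\textbf{Part (i).} When $G=N_p(0,I)$, the MLE satisfies
\[
\E\{\|\tilde\mu\|^2+\|\tilde\Sigma-I\|_{\mathrm{Frob}}^2\}\le Cp^2/n .
\]
By \eqref{eq:affinity} and equivariance, $\E\,h^2(F_{\tilde\theta},G)\le Cp^2/n$ for every $G\in\cF$. Markov's inequality and Corollary~\ref{cor:eff} give the claim.

\medskip\noindent\textbf{A local expansion.} Work on the event of Theorem~\ref{thm:main}, and put $\zeta=h(\hat G^*,F)$, so that $\zeta\le h(G,F)+Cs_n$. In both cases of (ii), $\zeta$ is small if $c$ is, because $h(G,F)\le\sqrt\varepsilon$ on $\mathcal N_\varepsilon(F)$. By \eqref{eq:affinity}, the normal distributions within $2\zeta$ of $F$ form a compact set. Hence a minimizer $\hat F$ exists, and $\xi=h(\hat F,F)\le2\zeta$. We may assume $\xi>0$.

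Let $u$ be the quadratic polynomial $\frac12\log(f/\hat f)$, centered under $\hat F$, and let $\sigma$ be its standard deviation under $\hat F$. In coordinates where $\hat F=N_p(0,I)$ and $F$ has product form,
\[
u(x)=\sum_j\Big\{\frac{1-\sigma_j^{-2}}4(x_j^2-1)+\frac{\mu_j}{2\sigma_j^2}x_j\Big\},
\]
so $\sigma\le C\xi$. Gaussian hypercontractivity for quadratic polynomials gives
\begin{equation}\label{eq:hyper}
\|u\|_{L_l(\hat F)}\le l\sigma\qquad(l\ge2).
\end{equation}
Therefore $\|e^{\lambda u}-1-\lambda u\|_{L_2(\hat F)}\le\sum_{l\ge2}(2e|\lambda|\sigma)^l\le C\lambda^2\sigma^2$ for $|\lambda|\le1$. Let $f_\lambda$ be the normal density proportional to $\hat fe^{2\lambda u}$, so that $f_1=f$. Since $u$ is centered, $\|e^{\lambda u}\|_{L_2(\hat F)}=1+O(\lambda^2\sigma^2)$, and so
\begin{equation}\label{eq:expand}
\Big\|\sqrt{f_\lambda}-\sqrt{\hat f}-\lambda\sigma\psi\Big\|_2\le C\lambda^2\sigma^2,
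\qquad\psi=\frac u\sigma\sqrt{\hat f}.
\end{equation}
Here $\psi$ is a unit vector of $L_2(\mathbb R^p)$ orthogonal to $\sqrt{\hat f}$.

Taking $\lambda=1$ in \eqref{eq:expand} shows that $\sigma\ge\sqrt2\,\xi-C\xi^2$ and $\langle\psi,\sqrt f\rangle\ge\sigma-C\xi^2$. Also, $\lambda=0$ maximizes $\langle\sqrt{\hat g^*},\sqrt{f_\lambda}\rangle$, where $\hat g^*$ is the density of $\hat G^*$. We obtain
\begin{equation}\label{eq:score}
\langle\psi,\sqrt f\rangle\ge\sqrt2\,\xi-C\xi^2,\qquad\langle\psi,\sqrt{\hat g^*}\rangle=0 .
\end{equation}

\medskip\noindent\textbf{Proof of \eqref{eq:n1}.} By \eqref{eq:score},
\[
\sqrt2\,\xi-C\xi^2\le\big\|\sqrt f-\sqrt{\hat g^*}\big\|_2=\sqrt2\,\zeta .
\]
Since $\xi\le2\zeta$, this gives $\xi\le\zeta+C\zeta^2$, and \eqref{eq:n1} follows.

\medskip\noindent\textbf{Proof of \eqref{eq:n2}.} By Theorem~\ref{thm:main}(iii) for $\hat G^*$, there is a density $q\ge(1-\varepsilon)f$ with $\|\sqrt q-\sqrt{\hat g^*}\|_2\le Cs_n$. Write $\sqrt q=\sqrt{(1-\varepsilon)f}+y$ with $y\ge0$. Then
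\[
\|y\|_2^2+2\sqrt{1-\varepsilon}\,\langle y,\sqrt f\rangle=\varepsilon .
\]
Hence $\|y\|_2\le\sqrt\varepsilon$ and $\langle y,\sqrt f\rangle\le\varepsilon$, and so $\langle y,\sqrt{\hat f}\rangle\le\varepsilon+\sqrt{2\varepsilon}\,\xi$.

Apply \eqref{eq:hyper} with $l$ a large multiple of $\log(1/\varepsilon)$, and put $b=el$. Then
\[
\|\psi\mathbf 1\{|u|>b\sigma\}\|_2^2\le l^l/b^{\,l-2}=l^2e^{2-l}\le\varepsilon .
\]
Splitting the integral according to whether $|u|\le b\sigma$ gives
\[
|\langle\psi,y\rangle|\le b\big(\varepsilon+\sqrt{2\varepsilon}\,\xi\big)+\varepsilon .
\]
For $c$ small enough, \eqref{eq:score} now yields
\[
\xi\le\sqrt{1-\varepsilon}\,\langle\psi,\sqrt f\rangle
=\langle\psi,\sqrt q-\sqrt{\hat g^*}\rangle-\langle\psi,y\rangle
\le Cs_n+(b+1)\varepsilon+b\sqrt{2\varepsilon}\,\xi .
\]
For such $c$ we also have $b\sqrt{2\varepsilon}\le1/2$, and \eqref{eq:n2} follows.
\end{proof}

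\end{document}
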